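\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\NN}{\mathcal{N}\!\mathcal{N}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\wmin}{w_{\min}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Inj}{Inj}

\title{The Minimum Width of Deep Narrow Networks in Sobolev Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
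The minimum width of a universal neural network has mostly been studied for norms that measure only the values of a function. Here we determine it for norms that also measure derivatives. Let $n$ be the number of inputs and $m$ the number of outputs, let $s\geq 2$ and $1<p<\infty$, and suppose that $m\geq n>(2s+1)p+2$. We show that for every smooth monotone nonaffine activation function, networks of arbitrary depth are dense in $W^{s,p}([0,1]^n;\R^m)$ if and only if their width is at least $\max\{m,\,n+\lceil (s-1)p\rceil\}$. Without monotonicity, and in particular for polynomials, this is correct to within one neuron. For $W^{1,p}$ and $n$ large in terms of $p$ we treat every $m$: the minimum width is $\max\{n,m\}$, unless $m=n$, when it is $n+1$ for monotone activation functions. For $m=n$ the best previous upper bound was $2n$. The main step is a geometric theorem, which identifies the least codimension in which smooth embeddings of a cube are dense in $W^{s,p}$.
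\end{abstract}

\section{Introduction}
We start from the universal approximation theorem for networks of bounded width.

\begin{thm}[\citealp{KL}]\label{thm:KL}
Suppose that $\rho\colon\R\to\R$ is continuous and nonaffine, and has a continuous nonzero derivative at some point. Then for compact $K\subseteq\R^n$, networks with activation function $\rho$, width $n+m+2$ and arbitrary depth are uniformly dense in $C(K;\R^m)$.
\end{thm}

Its proof treats a layer as a bank of registers: $n$ of them hold the input, $m$ accumulate the output, and the remainder compute. Kidger and Lyons ask three things about such networks: which activation functions are allowed, which topologies, and how small a width.

The last two questions turn out to be linked. In $L^p$ the output may overwrite the input, and width about $\max\{n,m\}$ is enough. In the uniform and $C^1$ norms there are topological obstructions to this, and all $n+m$ registers can be necessary. The Sobolev spaces $W^{s,p}$ fall under neither description. They are the relevant spaces whenever a loss function involves derivatives, as in solving differential equations or fitting Jacobians. They control derivatives, but they ignore sufficiently thin sets.

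The aim of this article is to find the minimum width in these spaces. We will see that in high dimension the output may still overwrite the input, but only with the help of some spare neurons. Their number does not depend on $n$ or $m$, and we compute it exactly. For example, tanh networks $\R^n\to\R^n$ need width $n+1$ in $H^1$ when $n\geq 9$, width $n+2$ in $H^2$ when $n\geq 13$, and width $n+4$ in $H^3$ when $n\geq 17$.

Section 2 reviews earlier work and Section 3 states our results. These are proved in Section 4, and Section 5 concludes. Three proofs are placed in appendices.

\section{Existing work}
We begin with upper bounds. Shallow networks of arbitrary width are dense in Sobolev spaces \citep{Hornik}. For deep narrow networks in the uniform norm, width $n+m$ suffices for the ReLU \citep{HS}, and Theorem \ref{thm:KL} covers general activation functions. In $L^p$, the minimum width is $\max\{n+1,m\}$ for the ReLU on $\R^n$ \citep{Park}, and $\max\{n,m,2\}$ on a cube for large classes of activation functions \citep{Cai,KMP,Shin}.

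\citet{HwangA} reduces the uniform problem to the approximation of maps by projections of embeddings, and we adopt this point of view. \citet{HwangB} carries it over to $C^1$ functions in the $W^{1,\infty}$ norm, with the upper bound $\min\{n+m,\max\{2n+1,m\}\}$. This is the closest work to ours. We know of no smaller bound in $W^{s,p}$ for any $s\geq1$ and $p<\infty$. \citet{LYZ} obtain Sobolev approximation at fixed size, using specially designed activation functions.

Next come lower bounds, which mostly concern monotone activation functions. In the uniform norm width $n$ is too small \citep{HS,Johnson}, and so is width $m$ if $n<m\leq2n$ \citep{KMP}. \citet{HwangB} shows that his bound is attained in certain dimensions, such as $n=m=8$. \citet{CW} show that uniform approximation needs width $n+m$ when $m\leq n$ and $n\in\{2,3,4,7,8\}$, and note that for most $n$ and $m$ the answer is unknown. Both papers use projective spaces and parity arguments, as does our lower bound.

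Finally, we borrow from geometry. Our approximation by \emph{immersions} (Proposition \ref{prop:imm}) follows the removal of singularities of \citet{GEa}. We believe that its Sobolev form also goes back to them \citep{GEb}, and we claim no novelty for it. Retracting a cube onto a skeleton, away from the dual skeleton, is a standard device for Sobolev maps into manifolds \citep{Bethuel,BPV}. That fine cavities let injective deformations imitate interpenetration is known in elasticity \citep{MS}. What is new here is the removal of self-intersections, by smooth embeddings, in the strong topology and in the optimal codimension.

\section{Summary of Results}
Throughout, $Q=[0,1]^n$, $s\geq1$ is an integer, and $1\leq p<\infty$.

\begin{dfn}
Call $\rho\colon\R\to\R$ \emph{admissible} if it is $C^1$, and is $C^\infty$ and nonaffine on some open interval. Write $\NN^\rho_{n,m,w}$ for the maps $\R^n\to\R^m$ computed by feedforward networks with any positive number of hidden layers of $w$ neurons, activation function $\rho$, and an affine output layer. Let $\wmin$ be the least $w$ for which $\NN^\rho_{n,m,w}\cap W^{s,p}(Q;\R^m)$ is dense in $W^{s,p}(Q;\R^m)$.
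\end{dfn}

The sigmoid, tanh, softplus and ELU are admissible and monotone. The GELU, SiLU, sine and all nonaffine polynomials are admissible. The number of spare neurons will be
\begin{equation}\label{eq:q}
q=\begin{cases}\max\{1,\lceil (s-1)p\rceil\}&\text{if }p>1,\\ s&\text{if }p=1.\end{cases}
\end{equation}

\begin{thm}[Main theorem]\label{thm:main}
Let $\rho$ be admissible and let $m\geq n>(2s+1)p+2$. Then
\[
\max\{m,n+q-1\}\leq\wmin\leq\max\{m,n+q\}.
\]
If $\rho$ is monotone then $\wmin=\max\{m,n+q\}$. The upper bound also holds when $m<n$.
\end{thm}

The upper bound rests on the following statement, in which no networks appear. Whitney's theorem gives the same conclusion in $C^\infty$ when $w\geq2n+1$.

\begin{thm}\label{thm:emb}
Let $n>(2s+1)p+2$. Smooth embeddings $Q\to\R^w$ are dense in $W^{s,p}(Q;\R^w)$ if and only if $w\geq n+q$.
\end{thm}

The lower bound is proved directly for networks, so that it applies to activation functions which are not injective.

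\begin{prop}\label{prop:lower}
Let $\rho$ be any $C^1$ function and let $m\geq n\geq2q$. Then $\wmin\geq\max\{m,n+q-1\}$. If $\rho$ is monotone then $\wmin\geq n+q$.
\end{prop}

For first derivatives we also settle the case of fewer outputs than inputs, which includes scalar functions.

\begin{thm}\label{thm:first}
Let $\rho$ be admissible, $s=1$ and $n\geq8(p+1)^2$. If $m\neq n$ then $\wmin=\max\{n,m\}$. If $m=n$ and $\rho$ is monotone then $\wmin=n+1$.
\end{thm}

Thus for large $n$, tanh networks of width $n$ approximate every scalar function together with its gradient in mean square, although they are not uniformly dense.

\begin{rem}
Some lower bound on $n$, growing with $p$, is needed in these theorems. If $s=1$ and $n<p$ then Sobolev convergence implies uniform convergence. For $m=2n$ and monotone $\rho$ the width must then exceed $m=\max\{m,n+q\}$ \citep{KMP}. We have not optimised the thresholds.
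\end{rem}

\section{Universal approximation in Sobolev spaces}
\subsection{Preliminaries}
Smooth means $C^\infty$. A smooth map, immersion or embedding of a compact set is one defined on a neighbourhood of it. An immersion that is injective on a compact set is an embedding of that set. We use the standard transversality and isotopy extension theorems \citep{Hirsch}.

Write $\norm{u}=\sum_{j\leq s}\norm{\nabla^ju}_{L^p(Q)}$. If $u$ is smooth only outside a closed null set, then classical derivatives outside that set are meant. Smooth maps are dense in $W^{s,p}$, so targets may be taken smooth. From \eqref{eq:q},
\begin{equation}\label{eq:qbounds}
\max\{1,(s-1)p\}\leq q\leq(s-1)p+1\leq sp,\qquad\text{and $q=(s-1)p$ only if $p>1$.}
\end{equation}
For a bounded set $B$, by $\dim B\leq b$ we mean that $B$ is covered by $O(r^{-b})$ balls of radius $r$ as $r\to0$. This is preserved by Lipschitz maps and finite unions. A \emph{near-embedding} of an open set $U\subseteq\R^n$ is a limit in $C^\infty_{\mathrm{loc}}(U)$ of embeddings $U\to\R^n$. A \emph{chart} is a diffeomorphism $\kappa=(y,z)$ from an open set $O\subseteq\R^n$ onto an open subset of $\R^q\times\R^d$, where $d=n-q$.

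In place of the Register Model of \citet{KL}, we use the following simplification of a network. Here $\pi$ denotes projection onto the first $m$ coordinates.

\begin{prop}[Embedding Model]\label{prop:model}
Let $\rho$ be admissible, let $w\geq\max\{m,2\}$, and let $F\colon Q\to\R^w$ be an embedding. Then $\pi\circ F$ is a limit in $C^\infty(Q)$ of members of $\NN^\rho_{n,m,w}$ that are smooth on $Q$.
\end{prop}

This is a variant of results of \citet{HwangA,HwangB}, so its proof is in Appendix \ref{app:model}.

\begin{rem}
Taking $F(x)=(f(x),x)$ shows that width $n+m$ gives density in $C^\infty(Q;\R^m)$. In particular, networks of width two with $\rho(x)=x^2$ are dense in $C(K)$ for compact $K\subseteq\R$, a point left open by \citet{KL}.
\end{rem}

We now give two ways to change a map at little cost in norm. The first pulls the cube away from a set of small dimension.

\begin{lem}[Avoidance]\label{lem:avoid}
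Let $\Omega$ be an open neighbourhood of $Q$, let $B\subseteq\R^n$ be compact with $\dim B\leq b$, and let $\gamma\in\{0,1\}$. Let $u$ be smooth on $\Omega\setminus B$, with $|\nabla^ju|\leq C\dist(\cdot,B)^{-\gamma j}$ for $0\leq j\leq s$. If $n-1-b>(1+\gamma)sp$, then there are embeddings $\phi\colon Q\to\Omega\setminus B$ with $\norm{u\circ\phi-u}$ arbitrarily small.
\end{lem}
\begin{proof}
Place the origin at a point outside $Q\cup B$, so near to $Q$ that the convex hull of $Q\cup\{0\}$ lies in $\Omega$. Let $B^*=\{x/|x|:x\in B\}$. Choose smooth $\chi_r\colon S^{n-1}\to[0,1]$, equal to one within distance $r$ of $B^*$ and zero beyond distance $2r$, with $|\nabla^j\chi_r|\leq Cr^{-j}$. Fix $\lambda\in(0,1)$ with $\lambda|x|\leq\frac12\dist(0,B)$ on $Q$, and put
\[
\phi(x)=\bigl(1-(1-\lambda)\chi_r(x/|x|)\bigr)x.
\]
This rescales each ray, so it is a diffeomorphism of $\R^n\setminus\{0\}$, and $\phi(Q)\subseteq\Omega$. For $x\in Q$, either $|\phi(x)|\leq\frac12\dist(0,B)$, or the direction of $\phi(x)$ is at least $r$ from $B^*$. Hence $\dist(\phi(Q),B)\geq cr$.

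Now $\phi=\id$ outside a subset of $Q$ of volume $O(r^{n-1-b})$. On that subset the derivatives of $u\circ\phi$ up to order $s$ are $O(r^{-(1+\gamma)s})$, so their $L^p$ norms there tend to zero with $r$. The same is true of $u$, since $n-b>sp$ gives $\norm{u}<\infty$.
\end{proof}

The second changes a normal derivative along a set of codimension $q$. Fix a smooth $\chi_0\colon\R\to[0,1]$ that vanishes on $(-\infty,1]$ and equals one on $[2,\infty)$. For $y\in\R^q$ and small $r>0$ let
\[
\beta_r(y)=y_1\,\chi_0(\log|y|/\log r).
\]
Thus $\beta_r(y)=y_1$ for $|y|\leq r^2$, and $\beta_r(y)=0$ for $|y|\geq r$.

\begin{lem}\label{lem:log}
Let $(y,z)$ be a chart on $O$. Let $E(x,\mu)$ be smooth for $x\in\R^n$ and small $\mu\in\R$, and independent of $\mu$ for $x$ outside a compact subset of $O$. Then $\norm{E(\cdot,\beta_r\circ y)-E(\cdot,0)}\to0$ as $r\to0$.
\end{lem}
\begin{proof}
We have $|\beta_r|\leq r$ and $|\nabla\beta_r|\leq C$. For $j\geq2$, $\nabla^j\beta_r$ is supported in $r^2\leq|y|\leq r$ and is bounded by $C|y|^{1-j}/|\log r|$. By the chain rule, the $p$th power of the norm is at most
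\[
Cr^q+C|\log r|^{-p}\int_{r^2}^{r}t^{\,q-1-(s-1)p}\,\mathrm dt.
\]
This tends to zero by \eqref{eq:qbounds}.
\end{proof}

This lemma is all that is needed to remove singular points.

\begin{prop}\label{prop:imm}
If $w\geq n+q$ then immersions $Q\to\R^w$ are dense in $W^{s,p}(Q;\R^w)$.
\end{prop}

For completeness a proof is given in Appendix \ref{app:imm}.

\subsection{Weaving}
An immersion into $\R^{n+q}$ typically crosses itself along a set of codimension $q$. This is far too large for Lemma \ref{lem:avoid}. Our plan is to open fine holes in one sheet, until it meets the crossing only in a low-dimensional mesh. The other sheet can then be pulled away from the mesh, so that it passes through the holes.

Fix a smooth nondecreasing $S_0\colon\R\to[0,1]$, equal to zero on $(-\infty,-1]$ and one on $[1,\infty)$. For $0<\tau\leq\frac14$ define the smooth rounding function
\[
S(t,\tau)=j+S_0\bigl((t-j-\tfrac12)/\tau\bigr),\qquad t\in[j,j+1],\ j\in\Z.
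\]
It is an integer unless $\dist(t,\frac12+\Z)<\tau$. Also $|S-t|\leq1$ and $|\partial_\tau S|\leq\partial_tS$, and its derivatives of order $j\geq1$ are $O(\tau^{-j})$.

Let $1\leq\ell\leq d$, and put
\begin{align*}
\bB&=\{(0,z)\in\R^q\times\R^d:\text{at least $\ell$ of the $z_i$ lie in }\tfrac12+\Z\},\\
\bY&=\{z\in\R^d:\text{at most $\ell-1$ of the $z_i$ lie outside }\Z\}.
\end{align*}
So $\bB$ has codimension $q+\ell$ and $\bY$ has dimension $\ell-1$. Let $D=\dist(\cdot,\bB)$, which is bounded on the slab $|y|\leq1$. A small multiple of the regularised distance \citep[Chapter VI]{Stein} gives a function $\tau$ on this slab, smooth off $\bB$, with Lipschitz constant at most $1/(2\sqrt d)$, and with
\[
cD\leq\tau\leq\min\{\tfrac14,D/\sqrt\ell\},\qquad|\nabla^j\tau|\leq C_jD^{1-j}.
\]
Fix a smooth $\chi\colon\R^q\to[0,1]$ supported in $|y|<1$ with $\chi(0)=1$. Define
\[
\mu_1(y,z)=\chi(y)\bigl(S(z_i,\tau(y,z))-z_i\bigr)_{i=1}^d,\qquad\mu_\delta(y,z)=\delta\mu_1(y/\delta,z/\delta).
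\]
By the chain rule there is a constant $M$ with
\begin{equation}\label{eq:mu}
|\nabla^j\mu_\delta|\leq M\delta^{1-j}D(y/\delta,z/\delta)^{-j},\qquad0\leq j\leq s.
\end{equation}
To localise in $z$, take $\zeta\in C_c^\infty(\R^d;[0,1])$. For small $\mu\in\R^d$ let $\Gamma(z,\mu)$ be the unique solution $z'$ of
\[
z'=z+\zeta(z')\mu.
\]
Then $\Gamma$ is smooth, $\Gamma(z,0)=z$ and $\partial_\mu\Gamma(z,0)=\zeta(z)I$. If either $\zeta(z)$ or $\zeta(z')$ vanishes then $z'=z$. Evaluating the cut-off at $z'$ is what will preserve injectivity.

\begin{lem}[Weaving]\label{lem:weave}
Let $P$ be a compact neighbourhood of $\supp\zeta$, and let $B_\delta=\delta\bB\cap(\{0\}\times P)$. For small $\delta$,
\[
\psi_\delta(y,z)=\bigl(y,\Gamma(z,\mu_\delta(y,z))\bigr)
\]
defines a near-embedding of $\R^n\setminus B_\delta$. Both it and its approximating embeddings are the identity outside $N_\delta=\{|y|\leq\delta,\ z\in\supp\zeta\}$, and map $N_\delta\setminus B_\delta$ into $N_\delta$. Suppose $\psi_\delta(y,z)=(y,z')$.
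\begin{enumerate}
\item[(i)] If $y=0$ and $\zeta(z')=1$, then $z'\in\delta\bY$.
\item[(ii)] If $\zeta(z')<1$, then $\psi_\delta$ is a local diffeomorphism at $(y,z)$.
\end{enumerate}
The same holds with the variable $y$ omitted and $d=n$.
\end{lem}
\begin{proof}
Replace $\mu_\delta$ by $t\mu_\delta$ with $0<t<1$. The resulting maps converge to $\psi_\delta$ as $t\to1$, and the claims about $N_\delta$ follow from the properties of $\Gamma$. We show that they are embeddings. Write $(y,z,z')=\delta(\hat y,\hat z,\hat z')$. The number $\lambda=t\chi(\hat y)\zeta(z')<1$ is determined by the image point. If it is zero then $z=z'$. Otherwise
\[
\hat z_i'=(1-\lambda)\hat z_i+\lambda S\bigl(\hat z_i,\tau(\hat y,\hat z)\bigr).
\]
For a fixed value of $\tau$ the right-hand side has positive derivative in $\hat z_i$. So the equation reads $\hat z_i=T(\hat z_i',\lambda,\tau(\hat y,\hat z))$, where $T$ is smooth and
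\[
|\partial_\tau T|=\frac{\lambda|\partial_\tau S|}{1-\lambda+\lambda\,\partial_tS}\leq1.
\]
Thus $\hat z$ is a fixed point of a map with Lipschitz constant at most $\frac12$, and is unique. By the implicit function theorem it depends smoothly on $(y,z')$, including where $\lambda=0$. This proves that we have an embedding. The argument used only $\lambda<1$, so it also proves (ii).

In case (i), $\hat z_i'=S(\hat z_i,\tau)$. If $\ell$ of these were not integers then $D(0,\hat z)<\sqrt\ell\,\tau\leq D(0,\hat z)$, which is absurd.
\end{proof}

For the rest of this subsection assume that $n>(2s+1)p+2$, and take $\ell=\lfloor2sp\rfloor+2-q$. By \eqref{eq:qbounds}, $p<\ell-1\leq(s+1)p+1$ and $\ell\leq d$, and so
\begin{equation}\label{eq:ell}
q+\ell-1>2sp,\qquad n-\ell>sp.
\end{equation}
Next we estimate the cost of a displacement such as $\mu_\delta$.

\begin{lem}\label{lem:cost}
Let $\kappa$ be a chart on $O$, and let $Z\subseteq\R^d$ be compact with $\{0\}\times Z\subseteq\kappa(O)$. Put $N_\delta=\kappa^{-1}\{|y|\leq\delta,\ z\in Z\}$. Let $E(x,\mu)$ be smooth near $N_0\times\{0\}$, and let $\mu_\delta$ be any functions satisfying \eqref{eq:mu} on $|y|\leq\delta$. Then
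\[
\limsup_{\delta\to0}\norm{E(\cdot,\mu_\delta\circ\kappa)-E(\cdot,0)}_{W^{s,p}(N_\delta)}^p\leq CM^p\,|Z|\,\sup_{x\in N_0}|\partial_\mu E(x,0)|^p.
\]
Here $C$ depends only on $s$, $p$, the dimensions, and bounds for $\mathrm d\kappa$ and its inverse on $N_0$.
\end{lem}
\begin{proof}
Abbreviate $D=D(\kappa(x)/\delta)$. A product of $a\geq1$ derivatives of $\mu_\delta$, of total order $j\leq s$, is $O(\delta^{a-j}D^{-s})$. Here $a-j\geq2-s$ unless $a=1$ and $j=s$. In the chain rule, that exceptional term involves only first derivatives of $E$ and $\kappa$. So each derivative of the difference, of order at most $s$, is bounded on $N_\delta$ by
\[
\bigl(CM\,|\partial_\mu E(x,\mu_\delta)|\,\delta^{1-s}+C'(1+\delta^{2-s})\bigr)D^{-s},
\]
where $C'$ may depend on everything except $\delta$. As $\bB$ has codimension $q+\ell>sp$, periodicity gives $\int_{N_\delta}D^{-sp}\leq C\delta^q(|Z|+o(1))$. The result follows from $q\geq\max\{1,(s-1)p\}$.
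\end{proof}

If $q>(s-1)p$ then the same proof shows that weaving costs nothing in the limit. If $q=(s-1)p$, as happens for every $H^s$ with $s\geq2$, then the cost is only bounded. The next lemma deals with this. It shows that a single coordinate can be rounded cheaply, provided that the plane $y=0$ is first bent slightly.

\begin{lem}\label{lem:stair}
Let $G\colon\R^n\to\R^w$ be smooth, let $\kappa$ be a chart on $O$, and let $P$ be compact with $\{0\}\times P\subseteq\kappa(O)$. Fix $i\leq d$, $\eta\in(0,\frac14)$ and $\eps>0$. Then there are $\delta\in(0,\eps)$, a near-embedding $\theta$ of $\R^n$ with $\theta(O)\subseteq O$, and a chart $\tilde\kappa\colon O\to\kappa(O)$ onto $\kappa(O)$, such that:
\begin{enumerate}
\item[(i)] $\theta=\id$ and $\tilde\kappa=\kappa$ outside a compact subset of $O$;
\item[(ii)] $\sup|\theta-\id|$, $\norm{\tilde\kappa-\kappa}_{C^1}$ and $\norm{G\circ\theta-G}$ are all less than $\eps$;
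\item[(iii)] $\kappa\circ\theta\circ\tilde\kappa^{-1}$ preserves $y$, and on $\{0\}\times P$ it replaces $z_i$ by $\delta S(z_i/\delta,\eta)$ and fixes the other coordinates.
\end{enumerate}
\end{lem}
\begin{proof}
Take cut-offs $\zeta=1$ near $P$ and $\zeta_1=1$ near $\supp\zeta$, with $\{0\}\times\supp\zeta_1\subseteq\kappa(O)$. We will choose $\Lambda$ large, then $r$ small, then $\delta<r^2$ small. Define $v$ by
\[
z+v(y,z)e_i=\Gamma\bigl(z,\chi(y/\delta)(\delta S(z_i/\delta,\eta)-z_i)e_i\bigr).
\]
It is supported in $N=\{|y|\leq\delta,\ z\in\supp\zeta\}$, and $|\nabla^jv|\leq C\delta^{1-j}$ for $j\leq s$. In this proof $C$ is independent of $\Lambda$, $r$ and $\delta$. Consider
\begin{align*}
\mathsf a(y,z)&=(y,\ z+\Lambda\beta_r(y)\zeta_1(z)e_i),\\
\mathsf b(y,z)&=(y+\Lambda^{-1}v(y,z)e_1,\ z),\\
\mathsf c(y,z)&=(y,\ z+v(y,z)e_i).
\end{align*}
For small $r$, $\mathsf a$ is a diffeomorphism, being $C^1$-close to the identity on each slice of constant $y$. It fixes the plane $y=0$. For large $\Lambda$, $\mathsf b$ is a diffeomorphism within $C/\Lambda$ of the identity in $C^1$. The map $\mathsf c$ is a near-embedding of $\R^n$, by the proof of Lemma \ref{lem:weave} with the constant $\eta$ in place of $\tau$. Put
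\[
\theta=\kappa^{-1}\circ\mathsf a\circ\mathsf c\circ\mathsf b^{-1}\circ\kappa,\qquad\tilde\kappa=\mathsf b^{-1}\circ\kappa,
\]
and extend $\theta$ by the identity. Then $\kappa\circ\theta\circ\tilde\kappa^{-1}=\mathsf a\circ\mathsf c$. Everything is now clear except the bound on $\norm{G\circ\theta-G}$.

Both $\mathsf b$ and $\mathsf c$ map $N$ into itself, and on $N$ we have $\mathsf a(y,z)=(y,z+\Lambda y_1e_i)$. So on $N$, both $\mathsf a\circ\mathsf b$ and $\mathsf a\circ\mathsf c$ have second component $z+(\Lambda y_1+v)e_i$. This gives the cancellation
\[
\mathsf a\circ\mathsf c\circ\mathsf b^{-1}=\mathsf a-\Lambda^{-1}(v\circ\mathsf b^{-1})\,(e_1,0).
\]
After rescaling space by $\delta$, the derivatives of $\mathsf b^{-1}$ up to order $s$ are bounded independently of $\delta$ and $\Lambda$. Hence $\Lambda^{-1}v\circ\mathsf b^{-1}$, which is supported in $N$, satisfies \eqref{eq:mu} with $M=C/\Lambda$. Apply Lemma \ref{lem:cost} to $E(x,\mu)=G\circ\kappa^{-1}(\mathsf a(\kappa(x))-\mu(e_1,0))$. Since $\mathsf a$ fixes $y=0$, we have $|\partial_\mu E(x,0)|\leq C$ there. Thus
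\[
\limsup_{\delta\to0}\norm{G\circ\theta-G\circ\kappa^{-1}\circ\mathsf a\circ\kappa}\leq C/\Lambda.
\]
Finally, for fixed $\Lambda$, Lemma \ref{lem:log} gives $\norm{G\circ\kappa^{-1}\circ\mathsf a\circ\kappa-G}\to0$ as $r\to0$.
\end{proof}

We can now separate two sheets. In the application, $\Theta(x)$ is a second point with the same image as $x$.

\begin{prop}[Separation]\label{prop:sep}
Let $n>(2s+1)p+2$, and let $G\colon Q\to\R^w$ be smooth. Let $X\subseteq\R^n$ be a compact subset of $\{y=0\}$ in some chart, and let $\Theta\colon X\to\R^n\setminus X$ be Lipschitz. Then there are embeddings $\phi\colon Q\to\R^n$, with image in an arbitrarily small neighbourhood of $Q$ and with $\norm{G\circ\phi-G}$ arbitrarily small, such that for no $x\in X$ do both $x$ and $\Theta(x)$ lie in $\phi(Q)$.
\end{prop}
\begin{proof}
Using a cut-off, assume that $G$ is smooth on $\R^n$. Shrink the domain $O$ of the chart $\kappa$ so that it misses $\Theta(X)$. Write $\kappa(X)=\{0\}\times X_0$. Take a compact neighbourhood $P_0$ of $X_0$, and a compact neighbourhood $P$ of $P_0$, with $\{0\}\times P\subseteq\kappa(O)$. Fix a small $\eta>0$. Constants $C$ below do not depend on $\eta$.

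\emph{Rounding.} Apply Lemma \ref{lem:stair} for $i=1,\ldots,d$ in turn, each time to the map $G\circ\theta_1\circ\cdots\circ\theta_{i-1}$ and the chart produced by the previous step. Let $\theta=\theta_1\circ\cdots\circ\theta_d$, and let $\tilde\kappa$ be the last chart. We may make $\norm{G\circ\theta-G}$, $\sup|\theta-\id|$, $\norm{\tilde\kappa-\kappa}_{C^1}$ and the scales $\delta_i$ as small as we like. The map $\kappa\circ\theta\circ\tilde\kappa^{-1}$ is the composition of the $d$ maps in part (iii). So it preserves $y$, and for $z\in P_0$ it sends $(0,z)$ to $(0,\sigma(z))$, where
\[
\sigma(z)_i=\delta_iS(z_i/\delta_i,\eta).
\]
It moves points very little, so
\begin{equation}\label{eq:hit}
\theta(x)\in X\quad\Longrightarrow\quad\tilde\kappa(x)=(0,z)\text{ with }z\in P_0\text{ and }\sigma(z)\in X_0.
\end{equation}

Let $A$ be the set of $z\in P_0$ such that $\sigma(z)\in X_0$, and such that $\dist(z_i/\delta_i,\frac12+\Z)\leq\eta$ for more than $p$ indices $i$. It is a compact subset of the interior of $P_0$, and $|A|\leq C\eta^{\lfloor p\rfloor+1}$.

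\emph{Weaving.} Choose $\zeta=1$ on $A$, supported in the interior of $P_0$, with $|\supp\zeta|\leq C\eta^{\lfloor p\rfloor+1}$. Let $\psi$ be the map of Lemma \ref{lem:weave}, transported by $\tilde\kappa$ and extended by the identity. It is defined off $B=\tilde\kappa^{-1}(B_\delta)$, and $\dim B\leq n-q-\ell$. Put $\Phi=\theta\circ\psi$, a near-embedding of $\R^n\setminus B$.

On $P_0$ we have $G\circ\theta\circ\tilde\kappa^{-1}(0,z)=G\circ\kappa^{-1}(0,\sigma(z))$, whose derivative in $z$ is at most $C/\eta$. Apply Lemma \ref{lem:cost} in the chart $\tilde\kappa$, with $E=G\circ\theta\circ\tilde\kappa^{-1}(y,\Gamma(z,\mu))$. Its constant is independent of $\eta$ because $\tilde\kappa$ is $C^1$-close to $\kappa$. We obtain
\[
\limsup_{\delta\to0}\norm{G\circ\Phi-G\circ\theta}^p\leq C\eta^{\lfloor p\rfloor+1-p}.
\]
So by taking $\eta$ small at the outset, and $\delta$ small last, $\norm{G\circ\Phi-G}$ is as small as we like.

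Suppose that $\Phi(x)\in X$. By \eqref{eq:hit}, $\tilde\kappa(\psi(x))=(0,z)$ with $z\in P_0$ and $\sigma(z)\in X_0$. If $z\in A$, then $z\in\delta\bY$ by Lemma \ref{lem:weave}. If not, then $\sigma(z)_i\in\delta_i\Z$ for all but at most $\lfloor p\rfloor\leq\ell-1$ indices. Hence the image of $\Phi$ meets $X$ only inside a compact set $Y\subseteq X$ with $\dim Y\leq\ell-1$.

\emph{Avoidance.} Now fix $\delta$. By \eqref{eq:mu}, $|\nabla^j(G\circ\Phi)|=O(\dist(\cdot,B)^{-j})$ on bounded sets. Apply Lemma \ref{lem:avoid} with $\gamma=1$, using the first inequality of \eqref{eq:ell}. It gives an embedding $\phi_1$, of some compact neighbourhood $Q'$ of $Q$ into $\R^n\setminus B$, with $G\circ\Phi\circ\phi_1$ close to $G\circ\Phi$.

Apply it again with $\gamma=0$, using the second inequality of \eqref{eq:ell}, to the smooth map $G\circ\Phi\circ\phi_1$ and the set $Q'\cap\phi_1^{-1}(\Theta(Y))$. We get an embedding $\phi_2\colon Q\to Q'$ such that $K=\phi_1\circ\phi_2(Q)$ misses $B\cup\Theta(Y)$, and $G\circ\Phi\circ\phi_1\circ\phi_2$ is close to $G$. The sets $K$ and $\Phi(K)$ may be kept as near to $Q$ as we wish.

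If $x\in X\cap\Phi(K)$ then $x\in Y$, so $\Theta(x)\notin K$. As $\Theta(x)\notin O$, its only preimage under $\Phi$ is itself, and so $\Theta(x)\notin\Phi(K)$. Thus $\Phi(K)\times\Phi(K)$ misses the graph of $\Theta$. Both sets are compact, so this persists when $\Phi$ is replaced by a sufficiently close embedding $\Phi'$. Take $\phi=\Phi'\circ\phi_1\circ\phi_2$.
\end{proof}

\subsection{Key results}
\begin{proof}[Proof of Theorem \ref{thm:emb}, sufficiency]
Let $w\geq n+q$. By Proposition \ref{prop:imm} it is enough to approximate an immersion $G$ of a slightly larger closed cube $Q^+$. After adding a small generic linear map, zero is a regular value of $(x,x')\mapsto G(x)-G(x')$ away from the diagonal. The set
\[
\Delta=\{(x,x')\in Q^+\times Q^+:x\neq x',\ G(x)=G(x')\}
\]
is compact, since $G$ is locally injective. Near each of its points two embedded sheets meet transversally, so $\Delta$ lies locally in the graph of a smooth map on a submanifold of codimension $w-n\geq q$. Hence $\Delta$ is covered by the graphs of finitely many maps $\Theta_1,\ldots,\Theta_N$ of the kind in Proposition \ref{prop:sep}.

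Suppose that $\phi$ embeds $Q$ in the interior of $Q^+$, that $G\circ\phi$ is close to $G$, and that $\phi(Q)\times\phi(Q)$ misses the first $i-1$ graphs. For $i=1$ take $\phi=\id$. The conditions on the image also hold for some compact neighbourhood $Q'$ of $Q$. The part of the $i$th graph in $\phi(Q')\times\phi(Q')$ pulls back to the graph of $\phi^{-1}\circ\Theta_i\circ\phi$ over a compact set. With the pulled-back chart, this again satisfies the hypotheses of Proposition \ref{prop:sep}. Applying the proposition to $G\circ\phi$ gives $\phi'\colon Q\to Q'$, and $\phi\circ\phi'$ has the same properties for the first $i$ graphs.

After $N$ steps $G\circ\phi$ is an injective immersion. The error at each step is arbitrarily small.
\end{proof}

For the lower bounds we need a classical fact about Stiefel manifolds \citep[see][]{James}, of which we give a direct proof. Let $\Inj(n,w)$ be the space of injective linear maps $\R^n\to\R^w$. We regard it as a subset of $\Inj(n,w+1)$ by appending a zero row.

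\begin{lem}\label{lem:reflect}
Let $1\leq k<n$. The map $\RP^k\to\Inj(n,n)$ that sends $\pm x\in S^k\subseteq\R^n$ to $I-2xx^\top$ is not null-homotopic in $\Inj(n,n+k)$.
\end{lem}
\begin{proof}
The space $\Inj(n,n+k)$ is connected, so otherwise there is a homotopy $H_t(x)$ from the constant map $I$ to this one. Continuous maps $\RP^k\times S^{n-1}\times[0,1]\to\R^{n+k}$ that are odd in the second variable $v$ are sections of a vector bundle of rank $n+k$, over the $(n+k)$-manifold $\RP^k\times\RP^{n-1}\times[0,1]$. The section $H_t(x)v$ has no zeros. The section
\[
\bigl(v-2t\langle x,v\rangle x,\ \ t(1-t)(v_1,\ldots,v_k)\bigr)
\]
has the same boundary values and exactly one zero, at $t=\frac12$ and $x=v=e_{k+1}$. Its derivative there is
\[
(\dot x,\dot v,\dot t)\mapsto\bigl(\dot v-\dot x-2\dot te_{k+1},\ \tfrac14(\dot v_1,\ldots,\dot v_k)\bigr),\qquad\dot x\in\R^k,\ \dot v\perp e_{k+1},
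\]
which is injective. But the parity of the number of zeros of a transverse section is determined by its boundary values.
\end{proof}

\begin{lem}\label{lem:target}
Let $k=q-1\geq1$ and $n\geq2q$. There is a smooth $f\colon Q\to\R^n$ with the following property. For every $g\in C^1\cap W^{s,p}$ with $\norm{g-f}$ small enough, there is a copy $Z\subseteq Q$ of $\RP^k$ on which $\mathrm dg$ is invertible and is not null-homotopic in $\Inj(n,n+k)$.
\end{lem}
\begin{proof}
Embed $\RP^k$ as $Z_0$ in the interior of $Q$. Its normal bundle has rank $n-k>k$, so by general position it contains a copy of the tautological line bundle. That is, there is a smooth odd map $\nu\colon S^k\to S^{n-1}$ normal to $Z_0$. On a tubular neighbourhood let $f$ reflect each normal fibre in the direction $\nu$, and extend $f$ smoothly. Then $\mathrm df=I-2\nu\nu^\top$ on $Z_0$. As $k+1<n$, general position joins $\nu$ to the standard inclusion through odd maps. So $\mathrm df|_{Z_0}$ is homotopic to the map of Lemma \ref{lem:reflect}.

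For small $r$, Fubini's theorem gives
\[
\int_{|a|<r}\norm{\mathrm d(g-f)(\cdot+a)}^p_{W^{s-1,p}(Z_0)}\,\mathrm da\leq C\norm{g-f}^p.
\]
By \eqref{eq:q}, either $k<(s-1)p$, or $p=1$ and $k=s-1$. In both cases $W^{s-1,p}(Z_0)$ embeds in $C(Z_0)$. So if $r$ and then $\norm{g-f}$ are small, there is an $a$ for which $\mathrm dg(\cdot+a)$ is uniformly close to $\mathrm df$ on $Z_0$. Take $Z=Z_0+a$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:emb}, necessity]
If $w<n$ there are no embeddings. If $w=n$, the Jacobian determinant of an embedding has one sign. Convergence in norm implies almost everywhere convergence of gradients along a subsequence, so
\begin{equation}\label{eq:fold}
x\mapsto\bigl((x_1-\tfrac12)^2,x_2,\ldots,x_n\bigr)
\end{equation}
is not a limit of embeddings. If $n<w\leq n+q-1$, suppose that an embedding $(g,h)$ is close to $(f,0)$, with $f$ from Lemma \ref{lem:target}. On $Z$, scaling $\mathrm dh$ to zero joins $(\mathrm dg,\mathrm dh)$ to $\mathrm dg$ in $\Inj(n,w)$. The former is null-homotopic as it extends over $Q$, a contradiction.
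\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Suppose that width $w$ gives density. If $w<m$ then for each network some unit linear functional of the output is constant, and this passes to limits. So $w\geq m\geq n$. Keeping only the first $n$ outputs, we may now assume $m=n$. The Jacobian of a network $g$ has the form
\begin{equation}\label{eq:jac}
\mathrm dg(x)=A_LD_L(x)A_{L-1}\cdots A_1D_1(x)A_0,
\end{equation}
where the $A_i$ are constant and the $D_i$ are continuous diagonal $w\times w$ matrices. If $\rho$ is monotone we may assume $D_i\geq0$, by changing its sign.

Suppose $q=1$. We need only exclude $w=n$ for monotone $\rho$. In that case $\det\mathrm dg$ does not change sign, so \eqref{eq:fold} cannot be approximated.

Now let $k=q-1\geq1$, and take a network $g$ and a set $Z$ as in Lemma \ref{lem:target}. We regard \eqref{eq:jac} simply as a product of matrix-valued functions on $Z$. Small changes to the factors do not alter its homotopy class. So assume that $A_1,\ldots,A_{L-1}$ are invertible, and in the monotone case that the $D_i$ are positive. The product is invertible, so all its right-hand partial products are injective, and $A_L$ forms the first $n$ rows of an invertible matrix $\hat A$. By scaling the added rows to zero, $\mathrm dg|_Z$ is homotopic in $\Inj(n,w)$ to
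\[
J=\hat AD_LA_{L-1}\cdots D_1A_0.
\]

In the monotone case, deform each $D_i$ linearly to the identity. This shows that $J$ is null-homotopic in $\Inj(n,w)$. Hence $w\geq n+k+1=n+q$.

In general we claim that $J$ is null-homotopic in $\Inj(n,w+1)$, which gives $w\geq n+q-1$. This property holds for the constant $A_0$, and is preserved on multiplying by a constant invertible matrix. Each $D_i$ may be applied one row at a time. So consider injective matrices with rows $(M,r)$ and $(M,\lambda r)$, where $\lambda$ is a continuous function on $Z$. The linear homotopies
\[
(M,r,0)\ \leadsto\ (M,r,r)\ \leadsto\ (M,\lambda r,r)\ \leadsto\ (M,\lambda r,0)
\]
remain injective throughout. This proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $w=\max\{m,n+q\}$, and pad the target with zeros to obtain a map into $\R^w$. Approximate it by an embedding using Theorem \ref{thm:emb}, and apply Proposition \ref{prop:model}. This proves the upper bound for every $m$. By \eqref{eq:qbounds} we have $n\geq2q$, so the lower bounds are Proposition \ref{prop:lower}.
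\end{proof}

\subsection{Extensions to fewer outputs and to the ReLU}
When $m\geq n$, Theorem \ref{thm:first} is the case $q=1$ of Theorem \ref{thm:main}. When $m<n$ we must construct an embedding into $\R^n$ itself, although now only $m$ of its coordinates matter. The proof is in Appendix \ref{app:first}, and the idea is as follows.

Make the target affine on many small cubes that fill most of $Q$. An unused coordinate keeps their images apart, so a single diffeomorphism is correct on all of them. It is uncontrolled in the gaps. The gaps have small volume, so we can afford to weave the whole of them onto a low-dimensional mesh. On this mesh the diffeomorphism is corrected by general position.

\begin{rem}
The ReLU is not admissible, but for $s=1$ all our upper bounds hold for it with one extra neuron. Start with a tanh network. On a compact interval, tanh is a limit in Lipschitz norm of strictly increasing piecewise affine functions. Each of these is a composition of affine maps and maps $t\mapsto t+c\max\{0,t-a\}$. One extra neuron applies such a map to one register, whilst shifted ReLUs copy all the registers exactly. Convergence in Lipschitz norm is preserved by composition when the limits are smooth.
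\end{rem}

\section{Conclusion}
We have determined the minimum width for approximation in $W^{s,p}$, for every $s\geq1$ and $p<\infty$ and every monotone admissible activation function, when $m\geq n$ and $n$ exceeds a threshold linear in $sp$ (Theorem \ref{thm:main}). For first derivatives, with a larger threshold, we have done so for all $m$ (Theorem \ref{thm:first}). In this range separate registers for input and output are unnecessary. The norm fixes the number of spare neurons, and no admissible activation function can save more than one of them.

Several cases remain open. For $s\geq2$ and $m<n$ we have the upper bound $n+q$ but not the exact value. We do not know whether a nonmonotone activation function really can save a neuron. Low dimensions are not covered. Finally, our construction uses many widely separated scales, and gives no useful bound on depth.

\appendix

\section{Proof of the Embedding Model (Proposition \ref{prop:model})}\label{app:model}
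We use the approximate identity of \citet{KL}, and keep its error term. That term generates all vector fields by Lie brackets, in the manner of \citet{AL}; see also \citet{CLT}.

Choose $\alpha$ in the interval where $\rho$ is smooth, with $\rho'(\alpha)\neq0$ and $\rho''(\alpha)\neq0$. Then
\begin{equation}\label{eq:iota}
\iota_h(x)=\frac{\rho(\alpha+hx)-\rho(\alpha)}{h\rho'(\alpha)}=x+chx^2+O(h^2),\qquad c=\frac{\rho''(\alpha)}{2\rho'(\alpha)}\neq0,
\end{equation}
in every $C^r$ norm on compact sets. One neuron computes $\iota_h$, with the affine maps absorbed into the adjacent layers.

Call a smooth map $\R^w\to\R^w$ \emph{reachable} if on every compact $K$ it can be approximated in every $C^r$ norm by networks of width $w$ that are smooth on $K$. Reachable maps are closed under composition and $C^\infty_{\mathrm{loc}}$ limits. By \eqref{eq:iota} they include the affine maps.

Let $\mathfrak g$ be the set of smooth vector fields $V$ on $\R^w$ with the following property. For all compact $K$, all $r$ and all $\eps>0$, and for all sufficiently small $t>0$, some such network $N$ satisfies
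\[
\norm{N-\id-tV}_{C^r(K)}\leq\eps t.
\]
This set is closed under $C^\infty_{\mathrm{loc}}$ limits and positive multiples, and under sums, by composing networks. So $\mathfrak h=\mathfrak g\cap(-\mathfrak g)$ is a closed linear space. It contains the affine fields. It contains $x_i^2\partial_i$, by using \eqref{eq:iota} with $h=\pm t/c$ in coordinate $i$ and $h=t^2$ in the others.

If $U\in\mathfrak h$ is complete, then its flow maps are reachable. This is the convergence of Euler's method with errors $o(t)$ per step, applied to the flow and its derivatives. If a diffeomorphism $\Psi$ and its inverse are reachable then pullback by $\Psi$ preserves $\mathfrak h$, because $\Psi^{-1}\circ(\id+tV)\circ\Psi=\id+t\Psi^*V+O(t^2)$. Differentiating along the flow of $U$, we find $[U,V]\in\mathfrak h$ whenever $U,V\in\mathfrak h$ and $U$ is complete.

The fields $x_1^k\partial_2$ are complete, and
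\begin{align*}
[x_1^k\partial_2,\ x_1^2\partial_1]&=-kx_1^{k+1}\partial_2,\\
[x_1^{k-1}\partial_2,\ x_2^2\partial_2]&=2x_1^{k-1}x_2\partial_2,\\
[x_1^k\partial_2,\ x_2\partial_1]&=x_1^k\partial_1-kx_1^{k-1}x_2\partial_2.
\end{align*}
The first identity gives $x_1^k\partial_2\in\mathfrak h$ for all $k\geq1$ by induction. The others then give $x_1^k\partial_1\in\mathfrak h$. By linear changes of variable, $\mathfrak h$ contains every power of a linear form times every constant vector. These span the polynomial fields, so $\mathfrak h$ contains all smooth fields. Hence the flow of any compactly supported time-dependent field is reachable, being a limit of compositions of autonomous flows.

Finally, $F_t(x)=F(0)+(F(tx)-F(0))/t$ is a smooth isotopy of embeddings of a neighbourhood of $Q$, from an affine map $F_0$ to $F_1=F$. By isotopy extension, $F=\Psi\circ F_0$ on $Q$ for such a flow $\Psi$. Approximate $\Psi$ by a network, and absorb $F_0$ and $\pi$ into its first and last layers. \qed

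\section{Proof of Proposition \ref{prop:imm}}\label{app:imm}
Starting from a linear injection, we replace the components one at a time by approximations to those of the target. So let $(F',F_w)\colon Q\to\R^{w-1}\times\R$ be an immersion, and let $u$ be a smooth function. It suffices to find an immersion arbitrarily close to $(F',u)$.

First we perturb $F'$ slightly in $C^s$, so that $(F',F_w)$ remains an immersion. Make $F'$ polynomial. Add a small multiple of $(x_1^N,\ldots,x_n^N,0,\ldots,0)$, where $N\geq2$ exceeds its degree. Then add a small generic linear map. The first $n$ components have leading forms proportional to $x_i^N$, so every fibre of $F'$ is finite. The $(w-1)\times n$ matrices of rank less than $n$ have codimension $w-n\geq q$. So by transversality the algebraic set
\[
\Sigma=\{x:\operatorname{rank}\mathrm dF'(x)<n\}
\]
has dimension at most $n-q$.

Partition $\Sigma$ into finitely many semialgebraic smooth manifolds $M_1,M_2,\ldots$, such that each $\Sigma_j=M_1\cup\cdots\cup M_j$ is closed and each $F'|_{M_j}$ has constant rank \citep[Chapter 9]{BCR}. Since its fibres are finite, $F'|_{M_j}$ is an immersion.

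On $\Sigma\cap Q$ the kernel of $\mathrm dF'$ is a line. It is spanned by the continuous vector field $L$ determined by $\mathrm dF_w(L)=1$. By the previous paragraph $L$ is nowhere tangent to $M_j$. It is enough to arrange, by a small change of $u$, that $\mathrm du(L)>0$ on $\Sigma\cap Q$.

Suppose this holds on $\Sigma_{j-1}\cap Q$. Then $T=\{x\in\Sigma_j\cap Q:\mathrm du(L)\leq0\}$ is a compact subset of $M_j$. Cover it by finitely many charts $(y^i,z^i)$ whose domains miss $\Sigma_{j-1}$, in which $M_j\subseteq\{y^i=0\}$ and $\mathrm dy^i_1(L)>0$ on $M_j\cap Q$. Take smooth $\zeta_i\geq0$, compactly supported in these charts, with positive sum on $T$. Replace $u$ by
\[
u+\Lambda\sum_i\zeta_i\,\beta_r(y^i).
\]
On $M_j\cap Q$ this adds $\Lambda\sum_i\zeta_i\,\mathrm dy_1^i(L)$ to $\mathrm du(L)$. That quantity is nonnegative, positive on $T$, and independent of $r$. So a large $\Lambda$ gives $\mathrm du(L)>0$ on $\Sigma_j\cap Q$. By Lemma \ref{lem:log}, a small $r$ then makes the change arbitrarily small in norm. Induction on $j$ finishes the proof. \qed

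\section{Proof of Theorem \ref{thm:first}}\label{app:first}
It remains to treat $s=1$ and $m<n$. A network of width less than $n$ is constant in some direction, and this passes to limits. So $\wmin\geq n$. By Proposition \ref{prop:model}, it now suffices to approximate $f\in C_c^\infty(\R^n;\R^m)$ by the first $m$ coordinates of an embedding $Q\to\R^n$.

We use Lemma \ref{lem:weave} with no variable $y$, with $d=n$, and with $\ell=\lfloor2p\rfloor+2$. The hypothesis gives $n\geq\ell(2\ell-1)$. In particular
\begin{equation}\label{eq:ell2}
\ell-1>2p,\qquad n-\ell>p,\qquad 2(\ell-1)<n.
\end{equation}

\paragraph{Step 1: a diffeomorphism that is correct on most of the cube.}
Fix a small $\eta>0$. Constants $C$ do not depend on it. Tile $[-1,2]^n$ by cubes of side $H$, and let $Q_i$ be the concentric closed cubes of side $(1-\eta)H$. Let $L_i$ be a surjective affine map, within $H^2$ in $C^1$ on the $i$th tile of the first-order Taylor polynomial of $f$ at its centre. Take cut-offs $\chi_i$ supported inside the tiles, equal to one on $Q_i$, with gradient at most $C/(\eta H)$. Then $g=f+\sum_i\chi_i(L_i-f)$ equals $L_i$ on $Q_i$, and $\norm{g-f}_{C^1}\leq CH/\eta\leq\eta$ for small $H$.

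As $m<n$, each $L_i$ can be completed to an orientation-preserving affine bijection of $\R^n$. By translating the last coordinate we make the images of the $Q_i$ disjoint. Some diffeomorphism $F_0$ of $\R^n$ agrees with these maps on the $Q_i$. This is the disc theorem \citep{Palais}: shrink the cubes, move them through disjoint positions, which is possible as $n\geq2$, expand them, and extend the isotopy.

Let $a$ be the map $(g-\pi\circ F_0,0)\colon\R^n\to\R^n$, multiplied by a cut-off that is supported in $[-1,2]^n$ and equals one near $Q$. Then
\[
\pi\circ(F_0+a)=g\ \text{ near }Q,\qquad|\supp a|\leq C\eta.
\]
Choose a bounded open set $O\supseteq\supp a$, and cut-offs with values in $[0,1]$ such that $\zeta_1=1$ near $\overline O$, $\zeta=1$ near $\supp\zeta_1$, and $|\supp\zeta|\leq C\eta$.

\paragraph{Step 2: placing the mesh in a smooth submanifold.}
Take disjoint sets of coordinates $I_1,\ldots,I_\ell$, each of size $2\ell-1$, and put
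\[
\nu_j(z)=\sum_{i\in I_j}\sin2\pi z_i,\qquad\xi_j=\sum_{i\in I_j}\cos(2\pi z_i)\,\partial_i,\qquad W=\{\nu_1=\cdots=\nu_\ell=0\}.
\]
The flows of the $\xi_j$ commute, and define an action $t\cdot z$ of $\R^\ell$. The value $\nu_j(t\cdot z)$ depends only on $t_j$ and $z$, and is nondecreasing in $t_j$. Its derivative is positive wherever $\nu_j=0$, since an odd number of terms $\pm1$ cannot sum to zero. So $W$ is a closed submanifold of codimension $\ell$, and $(z,t)\mapsto t\cdot z$ is a diffeomorphism from $W\times\R^\ell$ onto an open set.

This open set contains $\bY$. Indeed, a point of $\bY$ has at least $\ell$ integer coordinates in $I_j$. Their sines tend to $\pm1$ as $t_j\to\pm\infty$, and outweigh the at most $\ell-1$ other terms, so $\nu_j$ changes sign. By periodicity and compactness, $\bY\subseteq\{t\cdot z:z\in W,\ |t|\leq R\}$ for some $R$.

Let $\chi_R\in C_c^\infty(\R^\ell;[0,1])$ be radial and nonincreasing, and equal to one for $|t|\leq R$. Define
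\[
\Pi_\delta\bigl(\delta(t\cdot z)\bigr)=\delta(t'\cdot z),\qquad t'=\bigl(1-\zeta_1(\delta z)\chi_R(t)\bigr)t,\qquad z\in W,
\]
and let $\Pi_\delta$ be the identity elsewhere. Multiplying $\zeta_1$ by a constant slightly less than one gives a diffeomorphism, so $\Pi_\delta$ is a near-embedding. By periodicity it moves points by $O(\delta)$, it is the identity outside an $O(\delta)$-neighbourhood of $\supp\zeta_1$, and $|\nabla\Pi_\delta|\leq C$ for small $\delta$.

Put $\Phi=\Pi_\delta\circ\psi_\delta$. It is the identity off $\supp\zeta$, moves points by $O(\delta)$, and satisfies $|\nabla\Phi|\leq CD(\cdot/\delta)^{-1}$. Since $\ell>p$, the periodic function $D^{-p}$ is locally integrable. Hence $\norm{g\circ\Phi-g}^p\leq C\eta$ for small $\delta$. Fix such a $\delta$.

By Lemma \ref{lem:avoid} with $\gamma=1$, and \eqref{eq:ell2}, there is an embedding $\phi_1$ of a compact neighbourhood $Q'$ of $Q$ into $\R^n\setminus B_\delta$ such that $\Phi_1=\Phi\circ\phi_1$ satisfies $\norm{g\circ\Phi_1-f}^p\leq C\eta$. We may arrange that $\pi\circ(F_0+a)=g$ near $K=\Phi_1(Q')$.

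Let $Y=\Pi_\delta(\delta\bY\cap\supp\zeta)$. It is compact, and lies in finitely many smooth images of $(\ell-1)$-dimensional cubes. By Lemma \ref{lem:weave} and the nesting of the cut-offs:
\begin{enumerate}
\item[(a)] $K\cap O\subseteq Y$, and $Y\cap\overline O\subseteq\delta W$;
\item[(b)] $\Phi_1$ is a local diffeomorphism at every point of $Q'$ whose image is not in $Y$.
\end{enumerate}
For (b), note that if $\zeta(\psi_\delta(x))=1$ then $\Phi(x)\in Y$, whilst otherwise $\Pi_\delta$ is the identity near $\psi_\delta(x)$.

\paragraph{Step 3: correcting the diffeomorphism on the mesh.}
Let $\omega\geq0$ be smooth, and positive exactly on $O$. For an affine map $L\colon\R^n\to\R^n$ put
\[
T_t=F_0+t(a+\omega L),\qquad T=T_1.
\]
For almost every $L$:
\begin{enumerate}
\item[(c)] $T$ is injective on $Y$;
\item[(d)] $\mathrm dT_t(x)$ is injective on the tangent space of $\delta W$, for all $x\in Y\cap\overline O$ and $t\in[0,1]$.
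\end{enumerate}
To see (c), note that $T=F_0$ is injective off $O$. If $x\in O$ and $x'\neq x$, then $T(x)=T(x')$ imposes $n$ independent affine conditions on $L$, whilst such pairs in $Y$ have only $2(\ell-1)<n$ parameters. For (d), we have $\mathrm dT_t(x)=\mathrm dF_0(x)$ if $t=0$ or $x\notin O$. Otherwise $L\mapsto\mathrm dT_t(x)$ is an affine surjection onto all matrices. Failure of injectivity then has codimension $\ell+1$, whilst $(x,t)$ has only $\ell$ parameters. Fix such an $L$, small enough that $\norm{\pi\circ T\circ\Phi_1-g\circ\Phi_1}\leq\eta$.

Next we repair the derivatives normal to $\delta W$. For $x\in Y\cap\overline O$, let $P_t(x)$ be the orthogonal projection onto the image of the tangent space under $\mathrm dT_t(x)$. Solve $\dot U_t=[\dot P_t,P_t]U_t$ with $U_0=I$. Then $U_t$ is orthogonal and carries the range of $P_0$ to the range of $P_t$. Let $J(x)$ equal $\mathrm dT(x)$ on the tangent space, and $U_1\,\mathrm dF_0(x)$ on the normal space. This is continuous in $x$, invertible, and equal to $\mathrm dT(x)$ when $x\in\partial O$.

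Writing $\tilde\nu_j=\nu_j(\cdot/\delta)$, we therefore have $J-\mathrm dT=\sum_jN_j\otimes\mathrm d\tilde\nu_j$, where the $N_j$ are continuous on $Y\cap\overline O$ and vanish on $\partial O$. Approximate them uniformly by $\tilde N_j\in C_c^\infty(O;\R^n)$, and set
\[
F=T+\sum_j\tilde\nu_j\tilde N_j.
\]
By (a), $F=T$ on $K\cup Y$. Its derivative is close to $J$ on $Y\cap O$, and equals $\mathrm dF_0$ off $O$. So $F$ is an immersion of $K$.

\paragraph{Step 4: removing the remaining coincidences.}
Let $\hat Y$ be the set of $x'\in K$ such that $F(x')=F(x)$ for some $x\in Y\cap K$ with $x\neq x'$. It is compact, as $F$ is locally injective. By (c) it misses $Y$, and so by (a) it misses $O$. Hence $\hat Y\subseteq F_0^{-1}(T(Y))$, and $\dim\hat Y\leq\ell-1$. By (b) and compactness, its preimage in $Q'$ under $\Phi_1$ also has dimension at most $\ell-1$.

If two distinct points of $K$ have the same image under $F$, then one of them lies in $O$, hence in $Y$, and so the other lies in $\hat Y$. By Lemma \ref{lem:avoid} with $\gamma=0$, and \eqref{eq:ell2}, there is an embedding $\phi_2\colon Q\to Q'$ such that $\Phi_1\circ\phi_2(Q)$ misses $\hat Y$, and $\pi\circ F\circ\Phi_1\circ\phi_2$ is within $\eta$ of $\pi\circ T\circ\Phi_1$ in norm. Then $F$ embeds a neighbourhood of $\Phi_1\circ\phi_2(Q)$.

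Finally replace $\Phi$ by a sufficiently close embedding $\Phi'$. The map $F\circ\Phi'\circ\phi_1\circ\phi_2$ is an embedding $Q\to\R^n$, and its first $m$ coordinates are within $C\eta^{1/p}$ of $f$. As $\eta$ was arbitrary, the proof is complete. \qed

\end{document}
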